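# Designing Resilient Driftless Systems on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear driftless system in $\mathbb R^n$ needs $2n+1$ actuators to withstand the loss of control authority over any one of them. We ask what this count becomes when the state lives on a connected $n$-manifold $M$ without boundary, the actuators are freely chosen smooth vector fields, and resilience is required at every state. For one loss, the minimum is $2n+2$ if $M$ is compact with nonzero Euler characteristic, and $2n+1$ otherwise. For several losses, projecting a linear design from an ambient space takes about $4n$ actuators in the worst case. We show that about half as many suffice. Uniformly in $M$ as $n\to\infty$, the minimum is $2n+(1+o(1))\sqrt{2n}$ for two losses, $2n+\Theta(\sqrt n)$ for any fixed number $p\ge2$ of losses, and $(2+o(1))n$ for $p=o(n)$. We also give a path-following control law and an explicit minimal design on the sphere.

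***Index terms—*** Driftless systems, Redundancy, Control design, Vector bundles, Frames.

## 1 Introduction

An actuator that escapes its controller can keep pushing at full strength. Bouvier and Ornik [1] studied how much redundancy a linear driftless system needs to overcome this malfunction. They proved that $2n+1$ actuators are necessary and sufficient against one loss in $\mathbb R^n$, and that $2pn+1$ suffice against $p$ losses. Later work treats bounded inputs [2] and the energy spent by nonlinear systems [3].

Driftless models come mostly from robotics, where the state is often an attitude or a direction. On such spaces topology forces redundancy before any malfunction occurs. For instance, when $n$ is a power of two, it takes $2n-1$ vector fields just to span every tangent space of $\mathbb{RP}^n$ [4, §4]. The obvious way to obtain resilience as well is to immerse the manifold in $\mathbb R^{2n-1}$ and project a linear design, which uses at least $4n-1$ actuators. We ask whether the two redundancies really multiply, or whether the same spare actuators can serve both purposes.

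The nearest results belong to frame theory. Worst-case erasures of constant frames are studied in [5], and Parseval frames on vector bundles in [6, 7]. Unit-norm tight frames on odd spheres are built in [8]. Closest to us, Ballas, Karabatman, Needham and Shonkwiler [9] consider orientable bundles of rank $n$ over $n$-manifolds. They show that the Euler class is the only obstruction to equal-norm Parseval frame fields with sufficiently many sections, and they identify the obstructions for $2n$ sections. Such a field with $2n+1$ sections withstands one loss [1, Proposition 9]. We therefore claim no priority for the sufficiency of $2n+1$ actuators on orientable manifolds with vanishing Euler class. However, equal norms are impossible when that class is nonzero, and by themselves they only certify resilience to $p$ losses beyond $2pn$ actuators.

This paper makes two contributions. The first is the exact count against one loss on every manifold (Theorem 2). The second and main one is that the redundancies do not multiply for $p=o(n)$ losses (Theorem 3). For two losses, topology does not even affect the second term of the count (Theorem 5). That result rests on Theorem 4, which transfers linear designs with evenly spread actuators to every manifold of slightly smaller dimension. For $M=\mathbb R^n$, the counts follow from standard frame constructions. The difficulty is to keep them on manifolds where each actuator may have to vanish somewhere.

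Section 2 states the problems. Section 3 shows how state-dependent gains produce resilience, and Section 4 counts actuators. Section 5 constructs the control law, which Section 6 applies to a pointing system.

*Notation:* Manifolds are smooth, connected and without boundary, and $\chi$ is the Euler characteristic. We write $[m]=\{1,\dots,m\}$, and $e_i$ for the standard basis vectors. A vector is $s$-*sparse* if it has at most $s$ nonzero entries. Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

For symmetric matrices, $A\succeq_pA'$ means $z^\top Az\ge z^\top A'z$ for all $p$-sparse $z$. The symbol $\succ_p$ requires strict inequality for $z\ne0$. For a subspace $V\subset\mathbb R^m$, the orthogonal projection onto $V$ is $P_V$, and $J_V:=I-2P_V$. The largest norm of a submatrix of $J_V$ with at most $s$ rows and $s'$ columns is $\theta_{s,s'}(V)$.

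## 2 Problem Statement

A *control field* on an $n$-manifold $M$ is a list $\bar B=(b_1,\dots,b_m)$ of smooth vector fields. In a chart, $\bar B(x)$ is an $n\times m$ matrix. Suppose that the actuators in $S\subset[m]$ become uncontrolled. Their columns form $C(x)$ and the others form $B(x)$, so that
$$\dot x=B(x)u+C(x)w,\qquad \|u\|_{\mathcal L_2}\le1,\quad\|w\|_{\mathcal L_2}\le1.\tag{1}$$
As in [1], the controller knows $S$ and measures $w(t)$. We set $F_S:=BB^\top-CC^\top$. The linear theory gives the following.

**Theorem 1** ([1, Propositions 2 and 8, Theorem 4]). A constant matrix can reach every target after any loss of at most $p$ actuators if and only if $F_S\succ0$ whenever $1\le|S|\le p$. For $p=1$, the least possible number of columns is $2n+1$.

**Definition 1.** A control field is *$p$-resilient* if $F_S(x)\succ0$ for all $x\in M$ and all $S$ with $1\le|S|\le p$. The least size of such a field is $m(M,p)$.

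Section 5 shows that this is exactly the ability to follow every path, at low enough speed, after any such loss.

**Problem 1.** How does $m(M,p)$ depend on the topology of $M$?

**Problem 2.** Given a resilient field, find an admissible control that keeps the state on a prescribed path.

## 3 Resilient Control Fields

### 3.1 A necessary condition

Call a subspace $V\subset\mathbb R^m$ *$p$-resilient* if every nonzero $v\in V$ has less than half of $\|v\|^2$ on any set of at most $p$ coordinates. Equivalently, $\|P_Vz\|^2<\frac12\|z\|^2$ for nonzero $p$-sparse $z$, that is,
$$J_V\succ_p0.$$
A field is $p$-resilient exactly when each $\bar B(x)$ has rank $n$ and a $p$-resilient row space (compare [1, Proposition 7]). The row space does not depend on the chart.

**Proposition 1.** Let $p\ge2$. If a $p$-resilient field has size $m=2n+t$, then $t>0$ and $t^2>(p-1)(m-p+2)$.

For $p=2$ this is a form of the Welch bound [5]. Sums of principal minors are used in the same way in [10].

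**Proof.** Let $V$ be the row space at one point, and let $\mu_j$ be the sum of the $j\times j$ principal minors of $J_V$, with $\mu_0=1$ and $\mu_{-1}=0$. Then $\mu_j>0$ for $0\le j\le p$, and
$$f(s):=\sum_j\mu_js^j=(1+s)^{m-n}(1-s)^n.$$
In particular $t=\mu_1>0$. The identity $(1-s^2)f'=(t-ms)f$ gives
$$t\mu_j=(j+1)\mu_{j+1}+(m-j+1)\mu_{j-1}.$$
Hence $t\mu_{p-1}>(m-p+2)\mu_{p-2}$ and $t\mu_{p-2}\ge(p-1)\mu_{p-1}$. We multiply these inequalities. $\blacksquare$

### 3.2 State-dependent gains

The fighter jet of [1] becomes resilient once its strongest actuators are weakened. We let this weakening depend on the state.

**Definition 2.** A subspace $V$ is *$p$-tunable* if $DV$ is $p$-resilient for some positive diagonal matrix $D$.

Every subspace of a tunable subspace is tunable.

**Proposition 2.** Suppose that $m$ continuous vector fields have rank $n$ and a $p$-tunable row space at every point of $M$. Then $m(M,p)\le m$.

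**Proof.** Gains that work at a point also work nearby. Cover $M$ by open sets on which constant gains $D_\alpha$ work, take a subordinate partition of unity $\psi_\alpha$, and set $D(x)^2=\sum_\alpha\psi_\alpha(x)D_\alpha^2$. Each $F_S$ is linear in the squared gains, so $\bar B(x)D(x)$ has $F_S(x)\succ0$ everywhere. These strict inequalities survive a sufficiently fine smooth approximation. $\blacksquare$

For one loss, tunability follows from a rank condition. This is a variant of the scaling theorems of Barthe [11] and Forster [12], and we include a proof.

**Proposition 3.** Let $m\ge2n+1$, and let $\bar B\in\mathbb R^{n\times m}$ satisfy, for every $j\in[n]$,
$$(\mathrm R_j)\qquad\text{any }m-2j\text{ columns have rank greater than }n-j.$$
Then $\bar B$ has rank $n$ and its row space $V$ is $1$-tunable.

**Proof.** The rank is $n$ by $(\mathrm R_1)$. The conditions provide $c<\frac12$ such that
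$$n-\operatorname{rank}\{b_i:i\notin\Omega\}<c|\Omega|\quad\text{for all nonempty }\Omega\subset[m].$$
For $s\in(-\infty,0]^m$, let $\Phi(s)=\log\det\big(\sum_ie^{s_i}b_ib_i^\top\big)-c\sum_is_i$.

Select a basis of columns $\mathcal I$ greedily, in order of decreasing $s_i$. With $\Omega_\tau=\{i:s_i<-\tau\}$, we have $|\mathcal I\cap\Omega_\tau|=n-\operatorname{rank}\{b_i:i\notin\Omega_\tau\}$. The Cauchy–Binet formula gives constants $c'>0$ and $c''$, independent of $s$, with
$$\Phi(s)\ge\int_0^\infty\big(c|\Omega_\tau|-|\mathcal I\cap\Omega_\tau|\big)\,d\tau-c''\ge c'\max_i|s_i|-c''.$$
So $\Phi$ has a minimizer, at which $\partial_i\Phi\le0$ for all $i$. For $D=\operatorname{diag}(e^{s_i/2})$ we have $\partial_i\Phi=(P_{DV})_{ii}-c$. Thus $(P_{DV})_{ii}<\frac12$. $\blacksquare$

### 3.3 Tuning against several losses

For $p\ge2$, we tune $V$ by comparing it with a fixed subspace $U$ that contains most of it. Given an integer $L\ge1$, define
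$$\mathcal R_L=\Big\{r\in[0,1]^m:\sum_ir_i\le L\Big\},\qquad R=\operatorname{diag}(r),\qquad D_r=\operatorname{diag}\sqrt{\frac{1-r_i}{1+r_i}}.$$
The next result shows that weakened actuators gain margin while the others lose little.

**Proposition 4.** Assume $J_U\succeq_p\sigma I$ and $\theta_{L,L}(U)\le\frac12$, where $\sigma$ may be negative. For all $r\in\mathcal R_L$ and $v\in U$,
$$\|D_rv\|^2\ge\tfrac18\|v\|^2\qquad\text{and}\qquad J_{D_rU}\succeq_p\big(\sigma-2\theta_{L,p}(U)^2\big)I+\tfrac12R.$$

**Proof.** Write $J=J_U$ and $D=D_r$. The extreme points of $\mathcal R_L$ are the indicators of sets of size at most $L$. The quantity $\|R^{1/2}JR'^{1/2}\|^2$ is convex in each of $R$ and $R'$. Hence, for $p$-sparse $y$,
$$\|R^{1/2}JR^{1/2}\|\le\tfrac12,\qquad\|R^{1/2}Jy\|\le\theta_{L,p}\|y\|.$$
It follows that $R^{1/2}P_UR^{1/2}\preceq\frac34I$, so $v^\top Rv\le\frac34\|v\|^2$ on $U$. Since $D^2\succeq\frac12(I-R)$, the first claim holds.

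As $J^{-1}=J$, the Woodbury formula shows that $J+R$ is invertible, with
$$(J+R)^{-1}=J-JR^{1/2}\big(I+R^{1/2}JR^{1/2}\big)^{-1}R^{1/2}J\ \succeq_p\ (\sigma-2\theta_{L,p}^2)I.$$
Let $\Lambda=(I-R^2)^{1/2}=D(I+R)$, so that $\Lambda D=I-R$. We claim that
$$J_{DU}=R+\Lambda(J+R)^{-1}\Lambda.\tag{2}$$
If $v\in U$, then $(J+R)v=-\Lambda Dv$, so the right side maps $Dv$ to $RDv-\Lambda v=-Dv$. If $y\perp DU$, then $Dy\perp U$ and $(J+R)Dy=\Lambda y$, so the right side maps $y$ to $Ry+\Lambda Dy=y$. This proves (2).

Because $\Lambda$ preserves sparsity, $J_{DU}\succeq_pR+(\sigma-2\theta_{L,p}^2)(I-R^2)$. The second claim follows from $\sigma\le\theta_{L,L}\le\frac12$ and $R^2\preceq R$. $\blacksquare$

Weakening some actuators shifts the load onto others, which may then need weakening in turn. A fixed point accounts for all these shifts at once.

**Proposition 5.** Let $U$ be as in Proposition 4, and let $V$ contain no nonzero $L$-sparse vector. Set
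$$k=\dim V-\dim(V\cap U),\qquad Q=P_U-P_{V\cap U},\qquad\rho=\max_{|\Omega|\le L}\sum_{i\in\Omega}Q_{ii}.$$
Suppose that $Q\succeq_p\nu I-\operatorname{diag}(a)$ with $a\ge0$, and that some $\delta\in(0,1]$ satisfies
$$\sigma+2(1-\delta)\nu>2\theta_{L,p}(U)^2,\tag{3}$$
$$4\sum_ia_i+4p\,(k+18\rho/\delta)\le L.\tag{4}$$
Then $V$ is $p$-tunable.

**Proof.** Let $V'=V\cap U$ and $r\in\mathcal R_L$. The matrix $D=D_r$ has at most $L$ zero diagonal entries, so it is injective on $V$. It is injective on $U$ by Proposition 4. Thus the projections
$$Q_r=P_{DU}-P_{DV'},\qquad\Pi_r=P_{DV}-P_{DV'}$$
depend continuously on $r$. Their ranks are $\operatorname{rank}Q$ and $k$, and $J_{DV}=J_{DU}+2Q_r-2\Pi_r$.

We first compare $Q_r$ with $Q$. Let $y$ lie in the range of $Q$. Since $Dy\in DU$, we have $\|(I-P_{DU})y\|\le\|y-Dy\|$. For $v\in V'$,
$$\langle Dv,y\rangle=\langle v,Dy-y\rangle\le\sqrt8\,\|Dv\|\,\|y-Dy\|,$$
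so $\|P_{DV'}y\|^2\le8\|y-Dy\|^2$. Therefore $\|(I-Q_r)y\|^2\le9\|y-Dy\|^2$. Using $0\le1-D_{ii}\le r_i$ and the equality of ranks, we get
$$\|Q_r-Q\|_F^2=2\|(I-Q_r)Q\|_F^2\le18\sum_ir_iQ_{ii}\le18\rho.$$

The matrix $G_r=\Pi_r+\delta^{-1}(Q_r-Q)^2$ is thus positive semidefinite, with trace at most $k+18\rho/\delta$. By Cauchy–Schwarz, $z^\top G_rz\le p\sum_i(G_r)_{ii}z_i^2$ for $p$-sparse $z$. Moreover
$$\|Q_rz\|^2\ge(1-\delta)\|Qz\|^2-\delta^{-1}\|(Q_r-Q)z\|^2.$$
Let $\eta>0$ be the difference between the two sides of (3). With Proposition 4, these estimates give
$$J_{DV}\succeq_p\eta I+\tfrac12\operatorname{diag}\big(r_i-4a_i-4p(G_r)_{ii}\big).\tag{5}$$

By (4), the continuous map $r\mapsto\big(\min\{1,\,4a_i+4p(G_r)_{ii}\}\big)_i$ sends $\mathcal R_L$ into itself. Brouwer's theorem provides a fixed point $r$. Split a nonzero $p$-sparse vector as $z=z'+z''$, where $z''$ is its part on $\{i:r_i=1\}$. Then $z''\perp DV$, and the last term of (5) vanishes on $z'$. Hence
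$$z^\top J_{DV}z\ge\eta\|z'\|^2+\|z''\|^2>0.$$
Since $D$ is injective on $V$, this persists when its zero diagonal entries are made slightly positive. $\blacksquare$

## 4 Minimal Size of Resilient Fields

### 4.1 1-resilient fields

**Theorem 2.** If $M$ is compact and $\chi(M)\ne0$, then $m(M,1)=2n+2$. Otherwise $m(M,1)=2n+1$.

**Proof.** We use transversality and the theorems of Poincaré–Hopf and Hopf [13].

*Lower bounds.* Theorem 1 gives $m\ge2n+1$. If equality holds, no $b_i$ can vanish, because the other $2n$ columns would be $1$-resilient at that point. For compact $M$, this forces $\chi(M)=0$.

*Size $2n+2$.* By Propositions 2 and 3, it suffices to satisfy all $(\mathrm R_j)$ everywhere. The matrices violating $(\mathrm R_j)$ form a closed set, which is a finite union of $GL_n$-invariant submanifolds of codimension at least $j(m-n-j)$. For $m=2n+2$, this exceeds $n$ for every $j\in[n]$. A generic field therefore works.

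*Size $2n+1$, when $M$ is noncompact, or $n\le2$ and $\chi(M)=0$.* The codimensions $j(n+1-j)$ are at least $n$, so the good matrices form an $(n-2)$-connected set. By obstruction theory, a good field exists whenever $TM$ is pulled back from a complex of dimension at most $n-1$. A noncompact manifold is homotopy equivalent to such a complex [14]. The circle and the torus have trivial tangent bundles, and that of the Klein bottle is pulled back from its base circle.

*Size $2n+1$, when $M$ is compact, $n\ge3$ and $\chi(M)=0$.* By Whitney's theorem, $M$ immerses in $\mathbb R^{2n-1}$ [15]. Identify $\mathbb R^{2n-1}$ with a subspace of $\mathbb R^{2n+1}$ containing no nonzero $2$-sparse vector. The gradients of the $2n+1$ coordinate functions then satisfy $(\mathrm R_1)$.

Condition $(\mathrm R_n)$ says that no $b_i$ vanishes. Suppose that $(\mathrm R_1)$ holds and that $b_1,\dots,b_{i-1}$ have no zeros. These properties survive a small perturbation, so we may take the field to be generic. Then $b_i$ has finitely many zeros. The set $\Theta$ where some $2n-2$ columns other than $b_i$ fail to span has codimension $n-1$, so it is a finite union of closed curves.

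By $(\mathrm R_1)$, the zeros of $b_i$ lie in $M\setminus\Theta$, which is connected since $n\ge3$. Enclose them in a ball inside $M\setminus\Theta$. Their indices sum to $\chi(M)=0$, so $b_i$ can be modified within the ball to have no zeros. Any $2n-2$ other columns span there, so $(\mathrm R_1)$ is preserved.

After doing this for every $i$, both $(\mathrm R_1)$ and $(\mathrm R_n)$ hold. For $1<j<n$, the codimension is at least $2(n-1)>n$. A last small perturbation gives the remaining conditions. $\blacksquare$

### 4.2 A universal family of row spaces

For several losses we use one family of row spaces that serves all $n$-manifolds. Let $f_1,\dots,f_{2n}\in\mathbb R^m$ be orthonormal, and consider the flag $E_s=\operatorname{span}(f_1,\dots,f_s)$. For a subspace $V\subset E_{2n}$, let $s_i$ be the least $s$ with $\dim(V\cap E_s)=i$. Define
$$X=\Big\{V\subset E_{2n}:\ \dim V=n,\ \sum_i(s_i-i)\le n\Big\}.$$
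The following facts are classical. Part (c) is the parametrization of Bott and Samelson [16].

**Proposition 6.** Let $0\le K\le n$. For $V\in X$, put $k=n-\dim(V\cap E_{n+K})$.

(a) If every $V\in X$ is $p$-tunable, then $m(M,p)\le m$ for every $n$-manifold $M$.

(b) Every $V\in X$ satisfies $k(k+K)\le n$.

(c) The space $V\cap E_{n+K}$ is the image of $E_{n-k}$ under a product of at most $n$ rotations, each in a plane $\operatorname{span}(f_{s-1},f_s)$ with $s\le n+K$.

**Proof.** (a) The set $X$ is the $n$-skeleton of the Schubert cell structure on the infinite Grassmannian of $n$-planes [4, §6]. By cellular approximation, $T^*M$ has a classifying map with values in $X$. The resulting fiberwise injection $T^*M\to\mathbb R^m$ consists of $m$ continuous vector fields with row spaces in $X$. Proposition 2 applies.

(b) Each of the last $k$ indices has $s_i-i\ge K+k$.

(c) The indices of $V'=V\cap E_{n+K}$ are $s_1,\dots,s_{n-k}$. If $V'\neq E_{n-k}$, take the least $i$ with $s:=s_i>i$. Then $V'\cap E_s=(V'\cap E_{s-2})\oplus\mathbb Rv$ for some $v$. Rotate in $\operatorname{span}(f_{s-1},f_s)$ to bring $v$ into $E_{s-1}$. This preserves every $E_j$ with $j\ne s-1$, so it lowers $s_i$ by one and fixes the other indices. After at most $n$ steps we reach $E_{n-k}$. $\blacksquare$

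We will build the flag around a subspace $U=E_{n+K}$ with $\theta_{L,L}(U)<1$, which contains no nonzero $L$-sparse vector. If $m\ge2n+L$, any flag of $U$ extends so that $E_{2n}$ contains none either. Indeed, at each step $s<2n$ we add a vector outside the finitely many proper subspaces $E_s+\operatorname{span}(e_i:i\in\Omega)$ with $|\Omega|=L$. We call this an *$L$-generic extension*.

We also need concentration of measure [17, Theorem 5.17]. Let $\mathsf O$ be Haar distributed on $SO(N)$ with $N\ge3$, and let $f\ge0$ be $\lambda$-Lipschitz for the Frobenius norm. For absolute constants $c,c'>0$,
$$\mathbb P\Big(\big|f(\mathsf O)-(\mathbb Ef^2)^{1/2}\big|>s\Big)\le c'\exp(-cNs^2/\lambda^2).\tag{6}$$
The cited form is centered at $\mathbb Ef$, which differs from $(\mathbb Ef^2)^{1/2}$ by $O(\lambda/\sqrt N)$.

### 4.3 Higher degree of resilience

**Theorem 3.** There are absolute constants $c_0,C_0>0$ such that, for every $n$-manifold $M$ and $1\le p\le c_0n$,
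$$m(M,p)\le2n+C_0\sqrt{np\log(n/p)}.$$

**Proof.** Let $c_1$ be a large integer, and set
$$K=\Big\lceil\sqrt{np\log(n/p)}\Big\rceil,\quad L=\lceil4pn/K\rceil,\quad m=2(n+K)+c_1K,\quad\tau=c_1K/m.$$
For $c_0$ small enough in terms of $c_1$, we have $m\le3n$, $\tau\le\frac18$ and $p\le L\le5K/\log(n/p)\le K$.

Let $U$ be a uniformly random subspace of dimension $n+K$, so that $\mathbb EJ_U=\tau I$. We use the net argument of [18]. Apply (6) to $\|P_Uz\|$ on $\frac14$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. These nets have at most $\binom ms9^s$ points in total. We obtain a subspace $U$ for which all $s\times s$ principal submatrices of $J_U-\tau I$ have norm $O\big(\sqrt{s\log(em/s)/m}\big)$, for both $s=p$ and $s=2L$.

Hence, for an absolute constant $c_2$ independent of $c_1$,
$$J_U\succeq_p(\tau-c_2K/n)I,\qquad\theta_{L,p}\le\theta_{L,L}\le\tau+\sqrt{c_2K/n}.$$
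Choose $c_1>30c_2$, so that $c_2K/n<\tau/10$. Then $\theta_{L,L}\le\frac12$, and $\sigma=\tau-c_2K/n$ satisfies
$$2\theta_{L,p}^2\le4\tau^2+4c_2K/n<\tfrac9{10}\tau<\sigma.$$

Take an $L$-generic extension of a flag of $U$. For $V\in X$, apply Proposition 5 to $V+U\subset E_{2n}$. Here $Q=0$, so we take $\nu=0$ and $a=0$. Proposition 6(b) gives $4pk\le4pn/K\le L$. Thus $V+U$ is tunable, and so is $V$. Proposition 6(a) concludes. $\blacksquare$

### 4.4 The second term

The preceding proof pays for all $n+K$ dimensions of $U$, although each $V$ uses at most $n$ of them. We now recover the margin left by the unused dimensions.

Call $V\subset\mathbb R^m$ *$A$-flat* if all entries of $J_V$ have absolute value at most $A/\sqrt m$. In this subsection, implied constants may depend on $p$ and $A$. We first show how to change the dimension of a flat subspace.

**Proposition 7.** Let $V$ be $A$-flat, and let $s$ be an integer with $|s|\le m^{2/3}$. For large $m$, some subspace $U$ of dimension $\dim V+s$ satisfies, entrywise,
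$$J_U=J_V-\frac{2s}mI+O\big(m^{-2/3}\sqrt{\log m}\big).$$

**Proof.** Let $Y=V^\perp$ if $s\ge0$, and $Y=V$ otherwise. Flatness gives $\dim Y=\frac m2+O(\sqrt m)$ and $P_Y=\frac12I+O(m^{-1/2})$ entrywise. Let $Q$ project onto a random $|s|$-dimensional subspace of $Y$. By (6), with positive probability,
$$\|Qz\|=\sqrt{|s|/\dim Y}\;\|P_Yz\|+O\big(\sqrt{\log m/m}\big)\quad\text{for all }z=e_i\pm e_j.$$
Squaring and polarizing yields $Q=\frac{|s|}mI+O(m^{-2/3}\sqrt{\log m})$ entrywise. Take $P_U=P_V+\operatorname{sign}(s)Q$. $\blacksquare$

Next, the family $X$ is so small that a random flag spreads the unused dimensions evenly, for all $V\in X$ simultaneously.

**Proposition 8.** Let $n\ge3$ and $2n\le m\le3n$. Let $U\subset\mathbb R^m$ have dimension $N\in[n,2n]$. There is a flag of $U$ such that the following holds for any extension to $E_{2n}$. For every $V\in X$, the projection $Q=P_U-P_{V\cap U}$ and its rank $d$ satisfy:

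(a) $\sum_{i\in\Omega}Q_{ii}\le2d|\Omega|/N+O(\log m)$ for all $\Omega\subset[m]$;

(b) $Q\succeq_p\frac dNP_U-\operatorname{diag}(a)$ for some $a\ge0$ with $\sum_ia_i=O(\sqrt{d\log m})$.

**Proof.** Let $\mathcal Z$ be the set of $m\times(m+2)$ matrices with $p$-sparse columns and rows of norm at most $1$. For $Z\in\mathcal Z$, Cauchy–Schwarz gives $\|Z^\top y\|^2\le p\sum_{i,l}Z_{il}^2y_i^2\le p\|y\|^2$. Also $\|Z\|_F^2\le m$.

Fix a flag of $U$ and rotate it by a Haar distributed $\mathsf O\in SO(U)$. This replaces each $Q$ by $\mathsf OQ\mathsf O^\top$. For fixed $Q$ and $Z$, the function $\mathsf O\mapsto\|Q\mathsf O^\top P_UZ\|_F$ is $\sqrt p$-Lipschitz, with mean square $\frac dN\|P_UZ\|_F^2$.

By Proposition 6(c), each $Q$ is specified by its rank, $n$ coordinate planes and $n$ angles. Rounding the angles gives $e^{O(m\log m)}$ projections that approximate every $Q$ within $1/m$ in norm, with the same rank. Rounding entries gives a $1$-net of $\mathcal Z$ in Frobenius norm, also of size $e^{O(m\log m)}$. By (6) and a union bound, some rotated flag satisfies
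$$\|QZ\|_F=\sqrt{d/N}\,\|P_UZ\|_F+O(\sqrt{\log m})\quad\text{for all }V\in X,\ Z\in\mathcal Z.\tag{7}$$
Part (a) follows by taking the $e_i$ with $i\in\Omega$ as the nonzero columns of $Z$.

For (b), let $G=\frac dNP_U-Q$. Since $\frac dN\|P_UZ\|_F^2\le3d$, estimate (7) gives $\operatorname{Tr}(Z^\top GZ)\le\beta$ on $\mathcal Z$, for some $0\le\beta=O(\sqrt{d\log m})$.

Let $\mathcal C\subset\mathbb R^{m+1}$ be the convex hull of the points $(z_1^2,\dots,z_m^2,z^\top Gz)$, where $z$ ranges over $p$-sparse unit vectors. By Carathéodory's theorem, each $(y,g)\in\mathcal C$ arises from $m+2$ vectors $z^{(l)}$ with weights $\lambda_l$. The matrix with columns $(\lambda_l/\max_iy_i)^{1/2}z^{(l)}$ lies in $\mathcal Z$. Therefore
$$g\le\beta\max_iy_i=\max\Big\{\langle a,y\rangle:a\ge0,\ \sum_ia_i=\beta\Big\}.$$
By the minimax theorem, a single $a$ works on all of $\mathcal C$. This is (b). $\blacksquare$

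We can now transfer a linear design to every manifold.

**Theorem 4.** Fix $p$ and $A$. Let $n$ be sufficiently large, and set $n_0=n+\lceil n^{1/3}\log n\rceil$. If $\mathbb R^m$ contains an $A$-flat $p$-resilient subspace of dimension $n_0$, then $m(M,p)\le m$ for every $n$-manifold $M$.

**Proof.** Call this subspace $V_0$. Taking the trace of $J_{V_0}$ gives $0<m-2n_0\le A\sqrt m$, so $m=2n+O(\sqrt n)$. Set
$$K=\lfloor n^{2/3}\rfloor,\qquad L=\lceil n^{1/3}(\log n)^{2/3}\rceil,\qquad\delta=n^{-1/3}\sqrt{\log n}.$$
Proposition 7 with $s=n+K-n_0$ provides $U$ of dimension $N=n+K$ such that $J_U\succeq_p\sigma I$, where
$$\sigma=\frac{n_0-n-K}n-O\big(n^{-2/3}\sqrt{\log n}\big).$$
The entries of $J_U+\frac{2s}mI$ are $O(n^{-1/2})$, and $2s/m=O(n^{-1/3})$. Consequently,
$$\theta_{L,L}=o(1),\qquad\theta_{L,p}^2=O(L/n),\qquad\theta_{p,p}=O(n^{-1/3}).$$

Choose the flag of Proposition 8. It has an $L$-generic extension because $m>2n_0\ge2n+L$. Let $V\in X$. By Proposition 6(b), $k=O(n^{1/3})$, so $d=K+k\in[K,2K]$. Proposition 8 gives
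$$\rho=O(\log n),\qquad\sum_ia_i=O\big(n^{1/3}\sqrt{\log n}\big).$$
The left side of (4) is therefore $O(n^{1/3}\sqrt{\log n})=o(L)$, and (4) holds.

Since $P_U\succeq_p\frac12(1-\theta_{p,p})I$, we may take
$$2\nu=\frac KN(1-\theta_{p,p})=\frac Kn+O(n^{-2/3}).$$
The terms $K/n$ then cancel:
$$\sigma+2(1-\delta)\nu-2\theta_{L,p}^2=\frac{n_0-n}n-O(L/n)>0.$$
So (3) holds as well. Every $V\in X$ is tunable by Proposition 5, and Proposition 6(a) concludes. $\blacksquare$

**Theorem 5.** Fix $p\ge2$. Let $\kappa_2=\sqrt2$, and $\kappa_p=p$ for $p\ge3$. As $n\to\infty$, uniformly over all $n$-manifolds $M$,
$$\sqrt{2(p-1)}-o(1)\le\frac{m(M,p)-2n}{\sqrt n}\le\kappa_p+o(1).$$
In particular, $m(M,2)=2n+(1+o(1))\sqrt{2n}$.

**Proof.** The lower bound follows from Proposition 1. For the upper bound, fix a small $\varepsilon>0$. We construct a flat design of dimension $n_0$.

Suppose that $J$ is symmetric and orthogonal, of order $2\ell$ and trace zero, with entries $O(\ell^{-1/2})$ and $J\succeq_p-\beta\ell^{-1/2}I$. Its $(-1)$-eigenspace has dimension $\ell$. Take an integer $s=O(\sqrt\ell)$ with $s\ge(\beta+\varepsilon)\sqrt\ell$. For large $\ell$, Proposition 7 applied with $-s$ yields a flat $p$-resilient subspace of dimension $\ell-s$ in $\mathbb R^{2\ell}$. Its *excess*, the number of coordinates minus twice the dimension, is $2s$.

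Such matrices $J$ come from pairs of bases, as in [19]. If $H$ is orthogonal of order $\ell$, with entries bounded by $h/\sqrt\ell$, then
$$J=\begin{bmatrix}0&H\\H^\top&0\end{bmatrix}\quad\text{satisfies}\quad|z^\top Jz|\le\frac h{2\sqrt\ell}\Big(\sum_i|z_i|\Big)^2,\tag{8}$$
so $\beta=hp/2$ works.

For each prime $q\equiv1\pmod4$, Paley's construction [20] gives a symmetric orthogonal matrix of order $q+1$, with zero diagonal and other entries $\pm q^{-1/2}$. For $p=2$ we use it as $J$, and for $p\ge3$ we use it as $H$ in (8). In both cases $\beta=\kappa_p/2+o(1)$.

The prime number theorem for progressions lets us choose $(1-2\varepsilon)n_0\le\ell\le(1-\varepsilon)n_0$. This gives a first block of excess at most $(\kappa_p+3\varepsilon)\sqrt{n_0}$. The missing dimension $n'$ lies in $[\varepsilon n_0,3\varepsilon n_0]$.

For a second block, use (8) with the Hartley matrix
$$H_{jk}=\ell^{-1/2}\big(\cos(2\pi jk/\ell)+\sin(2\pi jk/\ell)\big).$$
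It is orthogonal for every $\ell$ and gives $\beta=p/\sqrt2$. Taking $s=\lceil p\sqrt{n'}\rceil$ and $\ell=n'+s$, we obtain dimension $n'$ and excess at most $4p\sqrt{\varepsilon n_0}$.

The direct sum of the blocks is $p$-resilient and $A$-flat, with $A$ depending only on $p$ and $\varepsilon$. For large $n$, Theorem 4 gives
$$m(M,p)\le2n_0+\big(\kappa_p+3\varepsilon+4p\sqrt\varepsilon\big)\sqrt{n_0}.$$
Since $n_0=n+o(\sqrt n)$ and $\varepsilon$ is arbitrary, the bound follows. $\blacksquare$

## 5 Control Synthesis

We turn to Problem 2 and adapt the pseudo-inverse law of [1, Theorem 5].

**Theorem 6.** Fix a nonempty set $S$ of uncontrolled actuators.

(a) Suppose $F_S\succ0$ on $M$, and let $\gamma:[0,1]\to M$ be smooth. With $\Gamma=(BB^\top)^{-1}$ along $\gamma$, define
$$\lambda=\max_\gamma\|C^\top\Gamma C\|,\qquad\mathcal E=\int_0^1\gamma'^\top\Gamma\gamma'\,ds.$$
Then $\lambda<1$. For $T>0$ with $T\ge\mathcal E/(1-\sqrt\lambda)^2$, consider the law
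$$u(t)=B^\top\Gamma\Big(\tfrac1T\gamma'(t/T)-Cw(t)\Big),\tag{9}$$
with matrices evaluated at $\gamma(t/T)$. For every admissible $w$, it is admissible and yields $x(t)=\gamma(t/T)$ from $x(0)=\gamma(0)$.

(b) Suppose $F_S(x_0)\not\succ0$ at some $x_0$. Then there is a smooth path $\gamma$ such that, for every $T>0$, some admissible $w$ makes the trajectory $\gamma(t/T)$ impossible.

**Proof.** (a) From $CC^\top\prec BB^\top$ we get $\|C^\top\Gamma C\|<1$, and compactness of the path gives $\lambda<1$. The law (9) does not depend on the chart. The curve $\gamma(t/T)$ solves (1) with this input, and the solution is unique. Since $\|B^\top\Gamma y\|^2=y^\top\Gamma y$, the triangle inequality gives $\|u\|_{\mathcal L_2}\le\sqrt{\mathcal E/T}+\sqrt\lambda\le1$.

(b) In a chart, choose $h\ne0$ with $\|B(x_0)^\top h\|\le\|C(x_0)^\top h\|$. Take a path with $\gamma(0)=x_0$ and $h^\top\gamma'(0)=1$, and a unit vector $\xi$ with $h^\top C(x_0)\xi=\|C(x_0)^\top h\|$. Let $w=-\xi/\sqrt\epsilon$ on $[0,\epsilon]$, and $w=0$ afterwards. If an admissible $u$ followed the path, integrating $h^\top\dot x$ over $[0,\epsilon]$ would give
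$$\frac\epsilon T\le\sqrt\epsilon\,\big(\|B(x_0)^\top h\|-\|C(x_0)^\top h\|\big)+O(\epsilon^{3/2}).$$
This fails for small $\epsilon$. $\blacksquare$

## 6 Example

Consider an antenna whose state is its pointing direction $x\in S^2$. An actuator rotating it about an axis $\omega$ contributes the field $\omega\times x$. Since $\chi(S^2)=2$, Theorem 2 requires six actuators against one loss, whereas five suffice in the plane.

With fixed axes and constant gains, six are not enough. Indeed, $h^\top(\omega\times x)=\omega^\top(x\times h)$, and $x\times h$ takes every direction in $\mathbb R^3$. The $3\times m$ matrix of scaled axes must then be $1$-resilient, which forces $m\ge7$.

Let $\omega_1,\dots,\omega_6$ be unit vectors along the six axes through the vertices of a regular icosahedron. Set
$$b_i(x)=\sqrt{1+(\omega_i^\top x)^2}\ \ \omega_i\times x.$$
Averaging over these vertices integrates polynomials of degree at most five exactly on the sphere [21]. For a unit tangent vector $h$ and $y=x\times h$, this gives
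$$\|\bar B(x)^\top h\|^2=\sum_i(\omega_i^\top y)^2+\sum_i(\omega_i^\top x)^2(\omega_i^\top y)^2=\frac63+\frac6{15}=\frac{12}5.$$
Also $\|b_i(x)\|^2=1-(\omega_i^\top x)^4\le1$. Hence $F_S\succeq\frac25I$ on every tangent plane for each single loss, and the design is minimal.

Moreover, $\Gamma\preceq\frac57I$. Along a shortest arc at constant speed, $\lambda\le\frac57$ and $\mathcal E\le\frac57\pi^2$. The law (9) therefore reaches any direction exactly in time $T=295$, whichever actuator is lost.

## 7 Conclusions and Future Work

The spare actuators that topology demands can also provide resilience. Against one loss, topology costs at most one extra actuator, and it does so exactly on compact manifolds with nonzero Euler characteristic. Against two losses it costs $o(\sqrt n)$ actuators, and against $o(n)$ losses it costs $o(n)$.

Several questions remain. For $p\ge3$, the constants in Theorem 5 do not match. We do not know whether flatness can be dropped from Theorem 4, or whether $m(M,p)-m(\mathbb R^n,p)$ is bounded in terms of $p$ alone. Our designs for several losses are not explicit, and they allow arbitrary smooth fields. Finally, a nonholonomic system that only has to reach its target may exploit Lie brackets, and its minimal size is a separate problem.
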